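\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\Tr{\mathrm{Tr}\,}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\HS{\mathrm{HS}}
\def\eps{\varepsilon}

\begin{document}

\title{Universality at the hard edge of the Wishart ensemble with an arbitrary initial matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the hard edge statistics of $A+X$ are independent of the law of $X$. Here $A$ is an arbitrary deterministic $(N+\nu)\times N$ matrix, with $\nu$ fixed. The entries of $X$ are independent and centered, with unit variance and bounded moments of all orders; they are real, or complex with $\E X_{ij}^2=0$. The characteristics of the Burgers equation attach to $A$ a microscopic scale $1/\omega$ and a number $\delta\le\omega^{-2}$, which measures the largest influence of a single entry. We prove that, on the scale $1/\omega$, the joint law of any fixed number of smallest singular values is that of the Gaussian model, up to errors bounded by a power of $\delta$. The bounds depend neither on $N$ nor on the norm of $A$, and no regularity of the spectrum is assumed. Conversely, if $\delta$ does not tend to zero, changing the law of one entry destroys universality. If the shock has reached the origin, that is if $\Tr(A^\dagger A)^{-1}\ge1$, the whole distribution function of the least singular value is universal up to a power of $1/\omega$.
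\end{abstract}

\maketitle

\section{Introduction}

Blaizot, Nowak and Warcho\l{} \cite{BNW1} described the spectrum of a diffusing Wishart matrix as a Burgers flow. Its edges are shocks, and the Bessel oscillations at the origin come from the small viscous term in an exact equation for the averaged characteristic polynomial. If the walk starts from a nonzero matrix $A$, a shock may collide with the origin, and other scaling functions appear \cite{BNW2}. This picture suggests that the flow alone decides what happens at the hard edge, whatever the initial matrix and whatever the law of the displacement $X$ of its entries.

The averaged characteristic polynomial cannot test this suggestion. By the Cauchy--Binet formula, it is the same for all $X$ with independent centered entries of unit variance. The singular values are more sensitive. For $A={\rm diag}(0,T,\dots,T)$ and $T\to\infty$, the least singular value of $A+X$ tends to $|X_{11}|$, however large $N$ is. One therefore has to ask for which initial matrices the hard edge is universal.

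For $A=0$, universality is a theorem of Tao and Vu \cite{TV}; see also \cite{CL,WANG}. For scalar $A$, the critical case is covered by the resolvent comparison of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}. That comparison was extended in \cite{CCEJ,CEJ} to matrices of norm $O(\sqrt N)$, under nondegeneracy conditions which fix the type of the singularity. Regular soft edges are treated in \cite{HHB}. For Gaussian $X$, explicit hard edge limits are known for special $A$ \cite{KMW,FL}, and general shifts are studied in \cite{SST,BKMS,HSW}. For general $A$ and non-Gaussian $X$, the results known to us are lower tail bounds, which must depend on $A$ \cite{TVsmooth}.

In this paper we answer the question for every $A$, assuming that the entries of $X$ have bounded moments of all orders. The hard edge is universal if and only if no single entry has a sizable influence, where the influence is computed at the foot of one characteristic line. The result resembles the invariance principles for functions with low influences \cite{CHAT,MOO}. It covers the Bessel regime, the collision and their degenerations by one argument, and it does not require a limit to exist.

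We first define the scale and the influence and state the results. We then show that the resolvent is transported along characteristics, with errors that do not involve $N$. Characteristics are a familiar tool for local laws \cite{HL,SW}; we combine them with the cumulant expansion \cite{KKP} and with weighted norms that remove the dimension. These bounds do not suffice for a Lindeberg argument: for $A=0$ they leave a third order error of size $\sqrt N$. We therefore follow a ratio of two characteristic polynomials along neighboring characteristics, and deduce that a Gaussian evolution forgets perturbations of rank one. This step uses the comparison principle of \cite{GT,SN}, and is inspired by the observable of Bourgade \cite{BOUR}, which Wang \cite{WANG} adapted to singular values. The last ingredient is simple. Changing one entry is a perturbation of rank one, so an averaged statistic is almost constant as a function of that entry. By interpolation, its third derivative is then small as well. The gain compensates the loss in every regime, and no moment beyond the second has to be matched.

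\section{The random walk started from an arbitrary matrix}

\subsection{The Burgers equation and its characteristics}

Fix an integer $\nu\ge0$ and constants $\mu_m$. All matrices have size $(N+\nu)\times N$, and they are all real ($\beta=1$) or all complex ($\beta=2$). We call $X$ \emph{admissible} if its entries are independent and
\[
\E X_{ij}=0,\qquad \E|X_{ij}|^2=1,\qquad \E|X_{ij}|^m\le\mu_m\quad(m\ge3),
\]
with $\E X_{ij}^2=0$ in the complex case. We write $\Gamma$ for an independent Gaussian matrix with the same first two moments. Enlarging the $\mu_m$ once, we may also treat the mixtures $\sqrt t\,X+\sqrt{1-t}\,\Gamma$ as admissible.

The singular values of a matrix $K$ are $\sigma_1\le\dots\le\sigma_N$, and $\lambda_l=\sigma_l^2$. For $\eta>0$ put
\[
W=\begin{pmatrix}0&K\\K^\dagger&0\end{pmatrix},\qquad G=(W-\ii\eta)^{-1},\qquad v(\eta)=\sum_l\frac{\eta}{\lambda_l+\eta^2}.
\]
The index $i$ labels rows of $K$, the index $j$ labels columns, and $a,b,c$ run over both. The diagonal blocks of $G$ are $\ii\eta(KK^\dagger+\eta^2)^{-1}$ and $\ii\eta(K^\dagger K+\eta^2)^{-1}$, and the other two blocks are adjoint to each other. Hence
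\begin{equation}\label{ward}
|G_{ab}|=|G_{ba}|,\qquad \|Ge_a\|^2=\frac{|G_{aa}|}{\eta},\qquad \|G\|_\HS^2=\frac{2\eta v+\nu}{\eta^2}.
\end{equation}
Note that $\eta v$ increases with $\eta$, while $v/\eta$ decreases.

Brownian motion of the entries has generator $\cL=\frac1{2\beta}\sum_{ij}\Delta_{ij}$, where $\Delta_{ij}$ is the Laplacian in $K_{ij}$. Differentiating $G$ twice, and using $\partial_\eta G=\ii G^2$, gives
\begin{equation}\label{ito}
\cL G=v\,\partial_\eta G+G\mathcal EG,\qquad \|\mathcal E\|\le(\nu+1)/\eta .
\end{equation}
Here $\mathcal E$ is $\ii\nu/\eta$ on the column block, plus the off-diagonal blocks of $G$ when $\beta=1$. Neglecting $\mathcal E$ and the fluctuations, one finds $\partial_tv=v\partial_\eta v$. This is the chiral Burgers equation of \cite{BNW1} at rectangularity one, on the imaginary axis.

For the walk started from $A$, set
\[
u(w)=\Tr(A^\dagger A+w^2)^{-1},\qquad V=wu(w),\qquad h(w)=w\,[1-u(w)].
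\]
The characteristic with foot $w$ carries the value $v=V$ and is the line
\begin{equation}\label{char}
\eta_t=w-tV=(1-t)w+t\,h(w),\qquad 0\le t\le1.
\end{equation}
The neglected terms have relative size $\int_0^1\eta_t^{-2}\dd t=1/[wh(w)]$. We therefore define $\omega=\omega(A)$ by $\omega h(\omega)=1$, that is
\begin{equation}\label{omega}
\omega^2=1+\Tr\frac{\omega^2}{A^\dagger A+\omega^2}.
\end{equation}
Since $h(w)/w$ increases to $1$, there is exactly one positive solution, and $1<\omega^2\le N+1$. This characteristic ends at $\eta_1=1/\omega$, which we call the hard edge scale. The \emph{influence} is
\begin{equation}\label{delta}
\delta(A)=\max_i\Big[\frac{\omega}{AA^\dagger+\omega^2}\Big]_{ii}\ \max_j\Big[\frac{\omega}{A^\dagger A+\omega^2}\Big]_{jj}\ \le\ \omega^{-2}.
\end{equation}

\subsection{The results}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. For every $k$ there is $C$, depending only on $k$, $\nu$ and the $\mu_m$, such that for all $N\ge k$, all $A$, all admissible $X,X'$ and all $s_1,\dots,s_k\in[0,\delta^{-c}]$,
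\[
\Pr\big(\omega\sigma_l(A+X)\le s_l\ \ \forall l\le k\big)\le
\Pr\big(\omega\sigma_l(A+X')\le s_l+\delta^c\ \ \forall l\le k\big)+C\delta^c .
\]
\end{theorem}

Call a sequence $A_n$ \emph{universal} if
\[
\E f\big((\omega_n\sigma_l(A_n+X_n))_{l\le k}\big)-\E f\big((\omega_n\sigma_l(A_n+\Gamma))_{l\le k}\big)\to0
\]
for every $k$, every continuous $f$ with compact support in $[0,\infty)^k$, and every sequence of admissible $X_n$ with common moment bounds. Here $\omega_n=\omega(A_n)$, and $\sigma_l=\infty$ for $l>N$. The entries of $X_n$ need not be identically distributed.

\begin{theorem}\label{iff}
The sequence $A_n$ is universal if and only if $\delta(A_n)\to0$. When it is not universal, it suffices to change the law of one entry of $\Gamma$ to see the failure.
\end{theorem}

Characteristics cannot end at the origin before the time $1/u(0)$. Thus $u(0)\ge1$ expresses that the shock has reached the origin by time one. In that case $1/\omega$ is the true scale of $\sigma_1$.

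\begin{theorem}\label{kolm}
There are an absolute constant $c'>0$, and $C$ depending only on $\nu$ and the $\mu_m$, such that for all $A$ and all admissible $X$,
\begin{equation}\label{kol}
\big|\Pr(\sigma_1(A+X)\le s)-\Pr(\sigma_1(A+\Gamma)\le s)\big|\le C\omega^{-c'},\qquad 0\le s\le\omega^{-1+c'}.
\end{equation}
If $\Tr(A^\dagger A)^{-1}\ge1$, the value $\infty$ included, then (\ref{kol}) holds for all $s\ge0$, and $\log\sigma_1(A+X)/\log\omega\to-1$ in probability as $\omega\to\infty$.
\end{theorem}

Some examples show the range of these statements.

(i) For $A=0$ we have $\omega^2=N+1$, which is the setting of \cite{TV}. In general $\omega^2\ge1+\dim\ker A$. Every sequence whose corank tends to infinity is therefore universal, whatever its other singular values and vectors.

(ii) Let $A=\sqrt{bN}\,U$, with $U$ any isometry. For fixed $b<1$, $\omega^2\sim(1-b)N$. For $b=1+O(N^{-1/2})$, $\omega$ is of order $N^{1/4}$. The critical hard edge limits found for complex Gaussian entries in \cite{KMW,FL} thus hold for all admissible complex $X$ and all $U$.

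(iii) Let $\nu=0$ and fix $b>1$. Multiply by $\sqrt{bN}$ either a nilpotent Jordan block or the projection orthogonal to $(1,\dots,1)$. The two matrices have the same singular values, hence the same Burgers flow and the same averaged characteristic polynomial. Yet $\delta$ is of order one for the first and of order $N^{-2}$ for the second, so only the second is universal.

(iv) For real square matrices, $\Pr(\sigma_1(A+\Gamma)\le x/\sqrt N)\le x$ for every $A$. This sharp bound was conjectured in \cite{SST} and proved in \cite{BKMS}. Since $\omega^2\le N+1$, Eq.~(\ref{kol}) extends it to all admissible noise in the form
\[
\Pr\big(\sigma_1(A+X)\le x/\sqrt N\big)\le x+C\omega^{-c'}.
\]

\section{Dynamics of the resolvent along a characteristic}

From now on the large parameter is the foot $w$. Constants, including those implicit in $\lesssim$, may depend on $\nu$, the $\mu_m$ and fixed parameters such as $k,\eps,q,m,D$. They never depend on $N$, $A$ or $w$. We may assume that $w$ exceeds any such constant.

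Fix $0<\eps<1/10$ and a multiple $q\ge100/\eps$ of $4$. Call $w\ge1$ \emph{regular} if $wh(w)\ge w^{4\eps}$. Every larger foot is then regular too, and
\begin{equation}\label{log}
\frac1w\le\eta_t\le w,\qquad \int_0^1\frac{w}{\eta_t}\,\dd t\le1+2\log w .
\end{equation}
Let $\Pi$ be the matrix $G$ for $K=A$ and $\eta=w$, and put
\[
p_a=|\Pi_{aa}|=w\|\Pi e_a\|^2,\qquad \pi_a=p_a/w,\qquad r_a=p_a^{1/2}\pi_a^{-1/q},\qquad \Lambda=w^{4/q},\qquad L=w^\eps .
\]
We have $p_a\le1/w$ and $\sum_ap_a=2V+\nu/w\lesssim w$. Consequently
\begin{equation}\label{weights}
\|\Pi\|_\HS^2=\sum_a\pi_a\lesssim1,\qquad p_a\le r_a^2\le\Lambda/w,\qquad \sum_ar_a^4\lesssim\Lambda^2 .
\end{equation}
The slight inflation of $p_a^{1/2}$ to $r_a$ is what allows us to control all entries at once without a factor depending on $N$.

\begin{proposition}\label{local}
Let $w$ be regular, $t\in[0,1]$, $K=A+\sqrt t\,X$, $\eta=\eta_t$ and $S=\eta\,[v(\eta)-V]$. For every $D$, with probability at least $1-Cw^{-D}$,
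\begin{equation}\label{law}
|S|\le w^\eps,\qquad |G_{ab}-\Pi_{ab}|\le w^{-\eps}r_ar_b\quad\text{for all }a,b .
\end{equation}
Moreover $\E(\eta v)^m\lesssim w^{2m}$ for every $m$.
\end{proposition}

The proof occupies the rest of this section.

\subsection{A function that controls all entries}

Set $Z_{ab}=\sqrt{w\eta}\,(G_{ab}-\Pi_{ab})/\sqrt{p_ap_b}$ and
\begin{equation}\label{Theta}
\Theta_t(K)=|S/L|^q+\sum_a\pi_a|Z_{aa}/L|^{q/2}+\sum_{a,b}\pi_a\pi_b|Z_{ab}/L|^q .
\end{equation}
This is a smooth function of $t$ and $K$, with $\Theta_0(A)=0$. Since $w\eta\ge L^4$, the inequality $\Theta\le1$ implies (\ref{law}). In this subsection we work at a fixed matrix with $\Theta\le1$. By (\ref{ward}) and (\ref{weights}),
\begin{equation}\label{apriori}
\max|G_{ab}|\lesssim\frac\Lambda w,\qquad \sum_a|G_{aa}|^2\lesssim\Lambda^2,\qquad \|Ge_a\|^2\lesssim\Lambda,\qquad\|G\|_\HS^2\lesssim\frac w\eta .
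\end{equation}

Let $x^a_c=|G_{ac}|/\sqrt{p_a}$ and $\gamma_a=\sqrt\eta\,\|x^a\|_2+\sqrt w\,\|x^a\|_\infty$. We have
\begin{equation}\label{xa}
\eta\|x^a\|_2^2=|G_{aa}|/p_a\le1+|Z_{aa}/L|,\qquad x^a_c\le|\Pi_{ac}|/\sqrt{p_a}+\sqrt{p_c}\,|Z_{ac}/L| .
\end{equation}
Also $\sum_c|\Pi_{ac}|^2/p_a=1/w$ and $(wp_c)^{q/2}\le w^2\pi_c$. Therefore $\sum_a\pi_a\gamma_a^q\lesssim w^2$.

We refer to $S$ and the $Z_{ab}$ as observables $Y$, and put $\gamma_Y=1$ and $\gamma_Y=\gamma_a\gamma_b$ respectively. Each of the three terms of (\ref{Theta}) defines a weighted norm, of exponent $q$, $q/2$ and $q$. In each of these norms,
\begin{equation}\label{norms}
\|Y/L\|\le1,\qquad \|\gamma_Y\|\lesssim\Lambda .
\end{equation}

Let $\partial^m$ denote any derivative of order $m$ in the real coordinates of the single entry $K_{ij}$. We regard $\partial^mY$ as an array indexed by $(i,j)$, and claim that
\begin{equation}\label{arrays}
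\|\partial^mY\|_{\ell^\infty}\lesssim\gamma_Y,\quad
\|\partial^mY\|_{\ell^2}\lesssim\Lambda^4\gamma_Y\sqrt{w/\eta}\ \ (m\ge1),\quad
\|\partial^mY\|_{\ell^1}\lesssim\Lambda^4\gamma_Y\sqrt{w/\eta}\ \ (m\ge3).
\end{equation}

Each term of $\partial^mG_{ab}$ is a product of $G_{ac}G_{c'b}$, with $c,c'\in\{i,j\}$, and of $m-1$ inner entries of $G$ with indices in $\{i,j\}$. If $c\ne c'$, the inner factors $G_{ii}$ and $G_{jj}$ occur equally often. If $c=c'=i$, then $G_{jj}$ occurs once more than $G_{ii}$. The case $c=c'=j$ is symmetric. Put $x=x^a/\gamma_a$ and $y=x^b/\gamma_b$. These vectors have $\ell^2$ norm at most $\eta^{-1/2}$ and entries at most $w^{-1/2}$, and the inner factors are at most one. The array $x_iy_j$ has $\ell^2$ norm at most $1/\eta$, and $x_iy_i|G_{jj}|$ has $\ell^2$ norm $\lesssim\Lambda/\eta$. For $m\ge3$ we keep two inner factors. The Cauchy--Schwarz inequality and (\ref{apriori}) give
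\[
\sum_{ij}x_iy_j\big(|G_{ij}|^2+|G_{ii}G_{jj}|\big)+\sum_{ij}x_iy_i\big(|G_{jj}G_{ij}|+|G_{jj}|^2\big)\lesssim\Lambda^2/\eta .
\]
Multiplying by $\sqrt{w\eta}\,\gamma_a\gamma_b$ proves (\ref{arrays}) for $Z_{ab}$.

Each term of $\partial^mS$ is a product of $m$ entries with indices in $\{i,j\}$, in which the pairs $ii$ and $jj$ occur equally often. One factor is an entry of $\eta G^2$ and the others are entries of $G$. The matrix $\eta G^2$ also obeys (\ref{apriori}), since
\begin{equation}\label{G2}
\eta|(G^2)_{ab}|\le|G_{aa}G_{bb}|^{1/2},\qquad \|\eta G\|\le1.
\end{equation}
This gives the first two bounds in (\ref{arrays}). For $m\ge3$, a term contains three off-diagonal factors, or one off-diagonal factor and a diagonal pair, or two diagonal pairs. The corresponding sums are $\lesssim\Lambda/\eta$, $\Lambda^2\sqrt{w/\eta}$ and $\Lambda^4$. Since $1/w\le\eta\le w$, the claim follows.

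We also need a cruder bound which does not depend on $K$. Put
\[
\alpha_c=\sqrt w\,\Big[r_c+\Big(\sum_a\pi_a|\Pi_{ac}|^qp_a^{-q/2}\Big)^{1/q}\Big],\qquad \tau_{ij}=\alpha_i\alpha_j/L+|\Pi_{ij}| .
\]
Then $\sum_c\alpha_c^q\lesssim w^4$, so that $\max\tau_{ij}\lesssim w^{-\eps/2}$ and $\sum\tau_{ij}^q\lesssim w^8$. By (\ref{xa}), $(\sum_a\pi_a(x^a_c)^q)^{1/q}\le\alpha_c/\sqrt w$. Furthermore $|G_{cc}|\le2\alpha_c^2/w$ and $|G_{ij}|\le\tau_{ij}$. The description of the terms above, with (\ref{G2}), now gives $\|\partial^mY/L\|\lesssim\tau_{ij}^m$ in each of the three weighted norms. By H\"older's inequality,
\begin{equation}\label{crude}
|\partial^m\Theta|\lesssim\tau_{ij}^m\qquad\text{wherever }\Theta\le1 .
\end{equation}

\subsection{Transport of the bound}

Let $0<\theta<\theta'\le1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $\theta$ and to $1$ above $\theta'$. We use the cumulant expansion \cite{KKP}: for a real variable $\xi$ with cumulants $\kappa_l$,
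\[
\E\,\xi f(\xi)=\sum_{l<m}\frac{\kappa_{l+1}}{l!}\,\E f^{(l)}(\xi)+O\big(\E|\xi|^{m+1}\sup|f^{(m)}|\big).
\]
The same formula holds with joint cumulants for $\xi\in\mathbb R^2$. Applied to each entry of $X$, it yields
\begin{equation}\label{cum}
\frac{\dd}{\dd t}\E\chi(\Theta_t(A+\sqrt t\,X))\le\E(\partial_t+\cL)\chi(\Theta)+C\sum_{l=3}^{m}\E\sum_{ij}|\partial^l\chi(\Theta)|+C\sum_{ij}\tau_{ij}^{m+1},
\end{equation}
where the middle term is summed over all derivatives of order $l$. For the remainder we used (\ref{crude}) and the fact that the derivatives of $\chi(\Theta)$ vanish where $\Theta>1$. The remainder is $\lesssim w^{-D}$ if $m$ is large. All other terms are supported on $\theta\le\Theta\le1$.

Expand these terms by the chain and product rules. Consider a term with at least two differentiated observables, or with one observable differentiated at least three times. We sum it first over $(i,j)$ by (\ref{arrays}), using two $\ell^2$ bounds or one $\ell^1$ bound, and $\ell^\infty$ bounds for the other factors. We then sum over the observables by H\"older's inequality and (\ref{norms}). Each differentiated observable contributes $\Lambda/L\le1$, so the result is $\lesssim\Lambda^9L^{-1}w/\eta$.

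In the remaining terms, $\partial_t+\cL$ acts on a single observable. They are nonnegative multiples of ${\rm Re}\,\overline Y(\partial_t+\cL)Y$. Here the choice of the characteristic is used. By (\ref{ito}) and $\dot\eta=-V$,
\[
(\partial_t+\cL)G=\ii(S/\eta)G^2+G\mathcal EG .
\]
Hence
\[
(\partial_t+\cL)Z_{ab}=-\frac{V}{2\eta}Z_{ab}+O\Big(\gamma_a\gamma_b\frac{L\sqrt{w\eta}}{\eta^2}\Big),\qquad
(\partial_t+\cL)S=S\Big(\partial_\eta v-\frac V\eta\Big)+O\Big(\frac v\eta\Big).
\]
We have $\partial_\eta v\le v/\eta=V/\eta+S/\eta^2$, as well as $S^2\le L^2\le w\eta$ and $v\le2w$. In both cases, therefore,
\[
{\rm Re}\,\overline Y(\partial_t+\cL)Y\le C|Y|\gamma_Y\,w/\eta .
\]
By (\ref{norms}), these terms contribute at most $C\Lambda L^{-1}w/\eta$.

Integrating (\ref{cum}) with the help of (\ref{log}), we obtain
\[
\sup_t\Pr(\Theta_t\ge\theta')\lesssim w^{-\eps/2}\sup_t\Pr(\Theta_t\ge\theta)+w^{-D}.
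\]
Iteration over $\lceil2D/\eps\rceil$ consecutive subintervals of $[1/2,1]$ gives $\Pr(\Theta_t\ge1)\lesssim w^{-D}$, which proves (\ref{law}).

Finally, apply (\ref{law}) to any foot $w'\ge w$. Since $\eta v(\eta)$ increases with $\eta$, we get $\Pr(\eta_tv(\eta_t)>2w'^2)\lesssim w'^{-D}$. This gives the moment bound and completes the proof of Proposition~\ref{local}.

The moment bound has a consequence that we use repeatedly. If a variable is bounded by a fixed polynomial in $w$ and $\eta_tv$, then its expectation on the event where (\ref{law}) fails is $\lesssim w^{-D}$ for every $D$.

\section{Characteristic polynomials and the loss of memory}

\subsection{The ordering of Gaussian walks}

Write $K\preceq K'$ if $\sigma_l(K)\le\sigma_l(K')$ for all $l$. The following principle is due to Groeneboom and Truax \cite{GT} in the real case and to \'Sniady \cite{SN} for complex square matrices. We recall the proof, which covers all our cases.

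\begin{lemma}\label{order}
If $K\preceq K'$, then $K+\sqrt t\,\Gamma$ and $K'+\sqrt t\,\Gamma$ can be coupled so that the first is $\preceq$ the second.
\end{lemma}

\begin{proof}
By approximation, assume that each matrix has distinct positive singular values. Under Brownian motion of the entries,
\begin{equation}\label{sde}
\dd\lambda_l=2\sqrt{\lambda_l/\beta}\,\dd B_l+b_l\,\dd t,\qquad b_l=\nu+1+\sum_{l'\ne l}\frac{2\lambda_l}{\lambda_l-\lambda_{l'}} .
\end{equation}
This system has a unique strong solution, without collisions \cite{GM}. Drive $\lambda$ and $\lambda'$ by the same Brownian motions. On the convex set of ordered configurations, the Jacobian of $b$ has nonnegative off-diagonal entries and zero column sums. Hence $\sum_l1_{\lambda_l>\lambda_l'}[b_l(\lambda)-b_l(\lambda')]\le0$. By the Yamada--Watanabe argument, $\lambda_l-\lambda_l'$ has no local time at zero. So $\sum_l(\lambda_l-\lambda'_l)_+$ is a nonnegative local supermartingale started at zero, and it vanishes. The law of $K+\sqrt t\,\Gamma$ given its singular values plays no role, so any coupling of the singular values extends to the matrices.
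\end{proof}

\subsection{Two neighboring characteristics}

Let $w$ be regular. Define $w'$ by $h(w')=2h(w)$, and let $\eta'_t$ be its characteristic. Put
\[
g_t=\frac{\eta_t'-\eta_t}{\eta_t},\qquad \kappa=w^2\,\Tr(A^\dagger A+w^2)^{-2}\le1 .
\]
Since $h(w)/w$ increases, $w'\le2w$. Since $h'\le1+u\le2$, we have $w'-w\ge\eta_1/2$. Finally,
\[
\eta_1=h(w')-h(w)\ge w\,[u(w)-u(w')]\ge\kappa(w'-w)/2 .
\]
By (\ref{char}), $g_t\le(w'-w)/w+\eta_1/\eta_t$, and these inequalities give
\begin{equation}\label{gap}
\eta'_t-\eta_t\ge\eta_1/2,\qquad \tfrac12w^{-2}\le g_t\le1,\qquad \kappa g_t\le3\eta_1/\eta_t .
\end{equation}
The last bound is the reason why one argument covers all regimes: either $\kappa$ is small, or the two characteristics were relatively close in the past. The quantity to follow is the ratio of characteristic polynomials
\[
\Psi_t(K)=\log\frac{\det(K^\dagger K+\eta_t'^2)}{\det(K^\dagger K+\eta_t^2)} .
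\]

\begin{lemma}\label{forget}
Let $F$ be a bounded function of the singular values such that
\[
0\le F(K)-F(K')\le b\,[\Psi_1(K)-\Psi_1(K')]\qquad\text{whenever }K\preceq K'.
\]
Let $t\in[0,1]$, let $K_0=A+\sqrt t\,X$, and let $E$ be a matrix of rank at most one, which may depend on $X$ but not on $\Gamma$. Then
\[
\big|\E F(K_0+E+\sqrt{1-t}\,\Gamma)-\E F(K_0+\sqrt{1-t}\,\Gamma)\big|\lesssim b\,g_t .
\]
\end{lemma}

\begin{proof}
Obtain $K^-$ from $K_0$ by replacing its largest singular value by $0$. Obtain $K^+$ by replacing its smallest singular value by $\|K_0\|+\|E\|$. By interlacing, both $K_0$ and $K_0+E$ lie between $K^-$ and $K^+$ in the order $\preceq$. For $t\le s\le1$ put
\[
K_s^\pm=K^\pm+\sqrt{s-t}\,\Gamma,\qquad \Delta(s)=\E\Psi_s(K^-_s)-\E\Psi_s(K^+_s).
\]
By Lemma~\ref{order}, the difference to be estimated is at most $b\Delta(1)$. The sum defining $\Delta(t)$ telescopes, so $\Delta(t)\le4\log(\eta'_t/\eta_t)\le4g_t$.

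Eq.~(\ref{sde}) gives the exact identity
\begin{equation}\label{HJ}
(\partial_s+\cL)\log\det(K^\dagger K+\eta_s^2)=(v-V)^2-V^2+\sum_l\Big[\frac{\nu}{\lambda_l+\eta_s^2}-\frac{(2/\beta-1)\lambda_l}{(\lambda_l+\eta_s^2)^2}\Big],
\end{equation}
and the same identity on the second characteristic. Let $K\preceq K'$, and let $n(\lambda)\ge0$ be the difference of the counting functions of their squared singular values. Then
\[
v_K-v_{K'}=\eta_sI,\qquad I=\int_0^\infty\frac{n(\lambda)\,\dd\lambda}{(\lambda+\eta_s^2)^2},\qquad
\Psi_s(K)-\Psi_s(K')=\int_0^\infty\frac{(\eta_s'^2-\eta_s^2)\,n(\lambda)\,\dd\lambda}{(\lambda+\eta_s^2)(\lambda+\eta_s'^2)} .
\]
The values of (\ref{HJ}) at $K$ and $K'$ differ by at most $(|S_K|+|S_{K'}|+\nu+1)I$. By (\ref{gap}), both $I$ and its analogue for $\eta'_s$ are at most $4[\Psi_s(K)-\Psi_s(K')]/(\eta_s\eta_1)$. Thus the values of $(\partial_s+\cL)\Psi_s$ at $K$ and $K'$ differ by at most
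\begin{equation}\label{drift}
C\,\frac{1+\max|S|}{\eta_s\eta_1}\,[\Psi_s(K)-\Psi_s(K')],
\end{equation}
where the maximum is over the two matrices and the two characteristics.

The derivative $\Delta'(s)$ is the difference of the expectations of $(\partial_s+\cL)\Psi_s$ at $K_s^-$ and $K^+_s$. We may compute it under the coupling of Lemma~\ref{order}. Each $K^\pm_s$ is distributed as a rank one perturbation of $A+\sqrt s\,\tilde X$, with $\tilde X$ admissible. Such a perturbation changes $\eta v$ by at most one. Proposition~\ref{local} therefore gives $\max|S|\lesssim w^\eps$ outside an event of probability $\lesssim w^{-D}$. On that event we use $0\le\Psi_s\le3\eta_sv(\eta_s)$ and the moment bound. It follows that
\[
\Delta'(s)\le\frac{Cw^\eps}{\eta_s\eta_1}\Delta(s)+Cw^{-D}.
\]
By (\ref{log}), the coefficient has integral $\lesssim w^\eps\log w/(w\eta_1)\lesssim1$. Gronwall's inequality gives $\Delta(1)\lesssim g_t$.
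\end{proof}

\section{The hard edge}

\subsection{Dependence on a single entry}

Let $w$ be regular and, from now on, $\eta=h(w)$. Fix $B\ge2$ and thresholds $x_1,\dots,x_k\in[0,\eta/2]$. Choose smooth even functions $f_l$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,x_l]$ and to $0$ beyond $x_l+\eta/B$, with $|f_l^{(m)}|\lesssim(B/\eta)^m$. Let $\chi$ be a smooth nondecreasing step from $0$ to $1$ on $[0,1]$, and set
\[
F(K)=\prod_{l=1}^k\chi\Big(\sum_{l'}f_l(\sigma_{l'})-l+1\Big).
\]
Then
\begin{equation}\label{sandwich}
1\{\sigma_l\le x_l\ \forall l\le k\}\le F\le1\{\sigma_l\le x_l+\eta/B\ \forall l\le k\}.
\end{equation}
The $\lambda$-derivative of $f_l(\sqrt\lambda)$ is $O(B^2/\eta^2)$ and is supported in $[0,\eta^2]$. So $F$ satisfies the hypothesis of Lemma~\ref{forget} with $b\lesssim B^2$.

For an entry $(i,j)$ put $d=|G_{ii}G_{jj}|^{1/2}$ and $e=d+|G_{ij}|$. We claim that, at every matrix,
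\begin{equation}\label{dF}
|\partial^mF|\lesssim B^{3m}\,d\,e^{m-1}.
\end{equation}
For $|\zeta|\le2\eta$ let $R=(W-\zeta)^{-1}$ and $y=\eta/|{\rm Im}\,\zeta|$. The resolvent identity and (\ref{ward}) give $\|Re_a\|\lesssim y\|Ge_a\|$, and then
\[
|R_{ab}|\lesssim|G_{ab}|+y\,|G_{aa}G_{bb}|^{1/2},\qquad \eta|(R^2)_{ab}|\lesssim y^2|G_{aa}G_{bb}|^{1/2}.
\]
As before, the index pairs $ii$ and $jj$ occur equally often in each term of $\partial^m\Tr R$. Hence $|\partial^m\Tr R|\lesssim y^{m+1}\eta^{-1}de^{m-1}$. The function $f_l$ has an almost analytic extension $\tilde f_l$, supported in $|\zeta|\le2\eta$, with $|\bar\partial\tilde f_l|\lesssim B^{m+2}\eta^{-1}y^{-m-1}$. The Helffer--Sj\"ostrand formula gives $|\partial^m\Tr f_l(W)|\lesssim B^{m+2}de^{m-1}$, and (\ref{dF}) follows by the chain rule.

Now add $z$ to the entry $K_{ij}$. The determinant $\det(K^\dagger K+\eta^2)$ is multiplied by
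\begin{equation}\label{Q}
Q_z(\eta)=|1+zG_{ji}|^2+|z|^2d^2 .
\end{equation}
The diagonal entries $G_{ii}$ and $G_{jj}$ are divided by $Q_z$, and $G_{ij}$ becomes $[G_{ij}+z(d^2+|G_{ij}|^2)]/Q_z$. Writing $d(z)$ and $e(z)$ for the new values, we get
\begin{equation}\label{small}
d(z)\le4d,\qquad e(z)\le6e\qquad\text{if }|z|e\le1/2.
\end{equation}
For arbitrary $z$, the resolvent identity and (\ref{ward}) give
\begin{equation}\label{large}
d(z)\le(1+|z|/\eta)^2d,\qquad e(z)\le2(1+|z|/\eta)^2e .
\end{equation}

\subsection{Replacement of the entries}

\begin{proposition}\label{compare}
For admissible $X$, the difference $|\E F(A+X)-\E F(A+\Gamma)|$ is
\[
\lesssim B^{11}w^\eps\eta\quad\text{if }B\le w^{1/10},\qquad\text{and}\qquad
\lesssim w^{29}\delta^{1/6}+w^{-1}\quad\text{if }B\le w^2 .
\]
\end{proposition}

\begin{proof}
Let $K_t=A+\sqrt t\,X+\sqrt{1-t}\,\Gamma$. Fix $t$ and $(i,j)$. Let $K(z)$ be $K_t$ with $\sqrt t\,X_{ij}$ replaced by $z$, let $d(z),e(z)$ refer to this matrix, and put $\varphi_{ij}(z)=\E F(K(z))$. Gaussian integration by parts in $\Gamma_{ij}$ and Taylor expansion at $z=0$ give
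\begin{equation}\label{stein}
\Big|\frac{\dd}{\dd t}\E F(K_t)\Big|\lesssim\sum_{ij}\E\Big[(1+|X_{ij}|^3)\sup_{|z|\le|X_{ij}|}|\nabla^3\varphi_{ij}(z)|\Big].
\end{equation}

Put $\rho_{ij}=|\Pi_{ij}|+r_ir_j\le2\Lambda/w$. Let $\mathcal G$ be the event that $K_t$ satisfies (\ref{law}) at the end of the characteristic. Proposition~\ref{local} applies to $K_t$, so $\Pr(\mathcal G^c)\lesssim w^{-D}$. Let
\[
\mathcal G_{ij}=\{d(0)\le8r_ir_j,\ e(0)\le18\rho_{ij}\}.
\]
This event is independent of $X_{ij}$. By (\ref{small}) it contains $\mathcal G\cap\{|X_{ij}|\le2\}$, and $\Pr(|X_{ij}|\le2)\ge3/4$. Hence $\Pr(\mathcal G_{ij}^c)\le\frac43\Pr(\mathcal G^c)$. Split $\varphi_{ij}=\varphi^g_{ij}+\varphi^b_{ij}$ according to whether $\mathcal G_{ij}$ occurs or not.

By (\ref{dF}) and (\ref{large}), the functions $\varphi^b_{ij}$ contribute to (\ref{stein}) at most
\[
Cw^{C}\sum_{ij}\E\big[e(0)^3;\mathcal G_{ij}^c\big]\lesssim w^{C}\sum_{ij}\E\big[e(0)^3;\mathcal G_{ij}^c,\ |X_{ij}|\le2\big]\lesssim w^{C'}\E\Big[\sum_{ij}e_{ij}(K_t)^3;\ \mathcal G^c\Big].
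\]
By (\ref{ward}), the last sum is bounded by a polynomial in $w$ and $\eta v$. The contribution is therefore $\lesssim w^{-D}$. For the other part, (\ref{dF}) and (\ref{large}) give, for all $z$,
\begin{equation}\label{everywhere}
|\nabla^3\varphi^g_{ij}(z)|\lesssim B^9w^6(1+|z|)^6\,r_ir_j\rho_{ij}^2 .
\end{equation}

The second bound of the proposition follows from this. Indeed $p_a(w)\le w\,p_a(\omega)$, so $\max r_ir_j\le w^2\delta^{1/3}$. Also $\sum_ar_a^{5/2}\lesssim w^2$ and $\|\Pi\|_\HS\lesssim1$. Thus
\[
\sum_{ij}r_ir_j\rho_{ij}^2\lesssim w^4(\max r_ir_j)^{1/2}\le w^5\delta^{1/6},
\]
while $B^9w^6\le w^{24}$.

For the first bound, let $R_{ij}=1/(36B^3\rho_{ij})$, which is at least $w^{1/2}$. By (\ref{everywhere}) and the moment assumption, the event $|X_{ij}|>R_{ij}$ contributes $\lesssim w^{-D}\rho_{ij}^3$ to (\ref{stein}). On the ball $|z|\le R_{ij}$ we have two estimates. First, (\ref{dF}) and (\ref{small}) give
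\[
|\nabla^m\varphi^g_{ij}|\lesssim R_{ij}^{-m}\qquad\text{for every }m .
\]
Second, $K(z)-K_t$ has rank at most one and does not depend on $\Gamma$. Lemma~\ref{forget} and the bound on $\Pr(\mathcal G_{ij}^c)$ give
\[
|\varphi_{ij}^g(z)-\E F(K_t)|\lesssim B^2g_t .
\]
The Landau--Kolmogorov inequality on the unit ball states that
\[
\|\nabla^3\phi\|_\infty\lesssim\|\phi\|_\infty+\|\phi\|_\infty^{1-3/m}\|\nabla^m\phi\|_\infty^{3/m}.
\]
We apply it after rescaling, with $m\ge24/\eps$. Since $g_t\ge w^{-2}/2$, it yields
\begin{equation}\label{gain}
\sup_{|z|\le R_{ij}}|\nabla^3\varphi_{ij}^g|\lesssim B^{11}w^{\eps/4}g_t\,\rho_{ij}^3 .
\end{equation}

It remains to sum. We have $\sum|\Pi_{ij}|^3\lesssim1/w$, $\sum p_a\lesssim w$, and $\sum p_a^2\le\Tr({\rm Im}\,\Pi)^2=2\kappa+\nu/w^2$. By H\"older's inequality, $(\sum r_a^3)^2\lesssim w^{1+24/q}(\kappa+w^{-2})$. Combining this with (\ref{gap}),
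\[
g_t\sum_{ij}\rho_{ij}^3\lesssim w^{\eps/4}\Big(\frac{w\eta}{\eta_t}+\frac1w\Big).
\]
Integration over $t$, with (\ref{log}) and $1/w\le\eta$, proves the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\delta$ is small. Put $w_*=\delta^{-1/180}$ and $\eps=1/800$.

If $\omega^2\ge w_*$, choose $w$ with $\eta=h(w)=\omega^{-0.99}$, and $B=\omega^{0.02}$. Then $\omega\le w\le\omega^{1.01}$ and $w\eta\ge\omega^{0.01}$, so $w$ is regular. The first bound of Proposition~\ref{compare} is $\lesssim\omega^{-1/2}$. In units of $1/\omega$, thresholds up to $\omega^{0.01}/2$ are allowed, and the resolution $\eta/B$ is $\omega^{-0.01}$.

If $\omega^2<w_*$, choose $w=w_*$ and $B=w^2$. Then $wh(w)\ge w^2/\omega^2\ge w$, so $w$ is regular. The second bound is $\lesssim1/w$. In units of $1/\omega$, thresholds up to $w^{1/2}/2$ are allowed, and the resolution is at most $w^{-1/2}$.

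In both cases, apply Proposition~\ref{compare} to $X$ and to $X'$, and use (\ref{sandwich}).
\end{proof}

\subsection{The criterion is necessary}

\begin{proof}[Proof of Theorem~\ref{iff}]
Suppose that $\delta(A_n)\to0$. By Theorem~\ref{main}, the subsequential limit laws on $[0,\infty]^k$, for $X_n$ and for $\Gamma$, agree on $[0,\infty)^k$. So the sequence is universal.

Conversely, suppose that $\delta(A_n)\ge\delta_0>0$ along a subsequence. Then $\omega_n\le\delta_0^{-1/2}$, and we may assume that $\omega_n$ converges. Let $(i,j)$ attain the maxima in (\ref{delta}). Both factors there are at least $\delta_0$, so $p_i(w),p_j(w)\ge\delta_0/w$ for $w\ge\omega_n$. Let $K_z$ be $A_n+\Gamma$ with $\Gamma_{ij}$ replaced by $z$. Assume, for a contradiction, that universality holds whenever $\Gamma_{ij}$ is replaced by a finitely supported variable $\xi$ with the same first two moments.

Fix a large $\eta$. The foot $w$ with $h(w)=\eta$ is regular and lies in $[\eta,\eta/\delta_0]$. By (\ref{law}), $|G_{ii}|,|G_{jj}|\ge\delta_0/(2w)$ for $A_n+\Gamma$, with probability at least $0.9$. By (\ref{large}), there is $c_0>0$, independent of $n$, such that $d\ge c_0$ at $K_0$ with probability at least $0.8$. We compute $Q_z$ at $K_0$. It satisfies $Q_z\le(1+|z|/\eta)^2$, and the reverse perturbation gives $Q_z\ge(1+|z|/\eta)^{-2}$. By (\ref{Q}), for $c_0|z|\ge1$,
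\[
\E\log Q_z(\eta)\ge1.6\log(c_0|z|)-0.4\log(1+|z|/\eta).
\]
Fix $z_0$ for which this is at least $1$. Then fix $\eta'>\eta$ so large that $\log Q_{z_0}(\eta')\le1/2$. Define
\[
\Psi=\sum_l\psi(\sigma_l),\qquad\psi(x)=\log\frac{x^2+\eta'^2}{x^2+\eta^2},\qquad \phi_n(z)=\E\big[\Psi(K_z)-\Psi(A_n+\Gamma)\big].
\]
Our choices give $\phi_n(z_0)-\phi_n(0)\le-1/2$. The $\phi_n$ are uniformly bounded, by interlacing, and uniformly Lipschitz. Let $\phi$ be a subsequential limit. It is bounded and not constant.

The counting functions of $K_z$ and $A_n+\Gamma$ differ by at most one. Replacing $\psi$ by $(\psi-\psi(R))_+$ therefore changes $\phi_n$ by at most $\psi(R)$. Discarding the terms with $l>k$ then changes it by at most $\psi(0)\Pr(\sigma_k(A_n+\Gamma)\le R)$. This tends to zero as $k\to\infty$, uniformly in $n$, by the moment bound of Proposition~\ref{local}. Universality applies to each remaining term, so $\E\phi(\xi)=0$ for every $\xi$ as above.

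Any finite set is contained in the support of such a $\xi$. Hence every finitely supported signed measure that annihilates the polynomials of degree at most two is a multiple of the difference of two such laws. It follows that $\phi$ is a polynomial of degree at most two in the real coordinates of $z$. Being bounded, it is constant, which is a contradiction.
\end{proof}

Theorem~\ref{kolm} follows from Theorem~\ref{main} and three estimates for the Gaussian model, which are proved in the Appendix.

\section{Conclusions}

For noise with bounded moments and a fixed index $\nu$, one characteristic of the Burgers equation decides hard edge universality. Its endpoint is the microscopic scale, and the resolvent of $A$ at its foot gives the influence of each entry. When the largest influence vanishes, the statistics on that scale are those of the Gaussian walk, so they depend on $A$ only through its singular values. Otherwise they depend on the law of at least one entry, which the averaged characteristic polynomial does not detect.

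We have compared ensembles without computing the Gaussian limits, and we have not optimized the exponents. If the shock is still away from the origin, the hard edge window may contain no singular value. The fluctuations of the soft edge in that case, and the regime of growing $\nu$, are outside our theorems.

\section*{Appendix}

Let $K=A+\Gamma$, fix $0<\gamma<1/10$, and let $\omega$ be large. We prove
\begin{align}
&\Pr(\sigma_1\le\omega^{-1-8\gamma})\lesssim\omega^{-2\gamma},\label{A1}\\
&\Pr(s\le\sigma_1\le s+x)\lesssim\omega^{4\gamma}x/s\qquad(0<s<s+x\le2\omega^{-1+2\gamma}),\label{A2}\\
&\Pr(\sigma_1>\omega^{-1+2\gamma})\lesssim\omega^{-1}\qquad\text{if }u(0)\ge1.\label{A3}
\end{align}

These estimates imply Theorem~\ref{kolm}. Let $c$ be the constant of Theorem~\ref{main}, and take $\gamma=\min(c/7,1/20)$. By (\ref{A1}) and (\ref{A2}), each interval of length $\omega^{-1-2c}$ in $[0,2\omega^{-1+2\gamma}]$ has Gaussian probability $\lesssim\omega^{-2\gamma}$. Since $\delta\le\omega^{-2}$, Theorem~\ref{main} gives (\ref{kol}) with $c'=2\gamma$. By (\ref{A3}) and monotonicity in $s$, it extends to all $s$ when $u(0)\ge1$. The last assertion of the theorem follows from (\ref{kol}), together with (\ref{A1}) and (\ref{A3}) for arbitrarily small $\gamma$.

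Choose $w$ with $\eta=h(w)=\omega^{-1+\gamma}$. Then $\omega^\gamma\le w\eta\le\omega^{2\gamma}$, and $w$ is regular for $\eps=\gamma/8$. For $1-\omega^{-2}\le t\le1$ we have $\eta_t\le2\eta$. Proposition~\ref{local} shows that $A+\sqrt t\,\Gamma$ satisfies
\begin{equation}\label{nstar}
y\,v(y)\le n_*:=3\omega^{2\gamma}\qquad\text{for all }y\le\eta,
\end{equation}
outside an event of probability $\lesssim\omega^{-D}$. That event contributes negligibly to all the expectations below.

\emph{Proof of (\ref{A1}).} Put $y=\omega^{-1-2\gamma}$ and $\tau=y^2/n_*$. Realize $K$ as the Brownian evolution, for time $\tau$, of $K'=A+\sqrt{1-\tau}\,\Gamma'$. Let $P$ project on the right singular vectors of $K'$ with singular value above $1/\omega$. By (\ref{nstar}), at most $2n_*$ vectors are left out. Let $Y={\rm Im}\,\Tr PG$, with $G$ evaluated at $\ii y$. Initially $\E Y\lesssim y\omega^2n_*$. By (\ref{ito}) and (\ref{ward}),
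\[
|\cL Y|\le(yv+\nu+1)\,Y/y^2 .
\]
By Gronwall's inequality, the bound on $\E Y$ persists up to time $\tau$.

Let $f$ be a unit right singular vector of $K$ for $\sigma_1$. If $\sigma_1\le y$ and $\|Pf\|^2\ge1/2$, then $Y\ge1/(4y)$. This has probability $\lesssim y^2\omega^2n_*\lesssim\omega^{-2\gamma}$. If instead $\|Pf\|^2<1/2$, one of the omitted singular vectors $f_l$ of $K'$ has $|\langle f,f_l\rangle|^2\ge1/(4n_*)$. Then $Kf_l$ lies within $2\sqrt{n_*}\,\sigma_1$ of the span of the vectors $Kf_{l'}$, $l'\ne l$. Given $K'$ and these vectors, $Kf_l$ is Gaussian with variance $\tau$ in each coordinate. The probability of this case together with $\sigma_1\le s$ is therefore $\lesssim n_*^{3/2}s/\sqrt\tau=n_*^2s/y$. Taking $s=\omega^{-1-8\gamma}$ proves (\ref{A1}).

\emph{Proof of (\ref{A2}).} Put $y=\omega^{-1+2\gamma}$ and consider the vector field $\Phi(K)=y^2K(K^\dagger K+y^2)^{-1}$. It moves each singular value $\sigma$ with speed $\sigma y^2/(\sigma^2+y^2)$. Since $\Phi$ is a block of $y^2G$, Eq.~(\ref{ward}) gives
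\[
\|\Phi\|_\HS^2+\|\nabla\Phi\|_\HS^2\lesssim[1+yv(y)]^2.
\]
The expectation of the right side is $\lesssim\omega^{8\gamma}$, by (\ref{nstar}) and the monotonicity of $v(y)/y$. The Gaussian divergence of a vector field has second moment $\lesssim\E\|\Phi\|_\HS^2+\E\|\nabla\Phi\|_\HS^2$. Integration by parts therefore yields
\[
\E\Big[\phi'(\sigma_1)\frac{\sigma_1y^2}{\sigma_1^2+y^2}\Big]\lesssim\omega^{4\gamma}\|\phi\|_\infty
\]
for bounded Lipschitz $\phi$. Let $\phi$ rise linearly from $0$ to $1$ on $[s,s+x]$, where the speed is at least $s/5$.

\emph{Proof of (\ref{A3}).} By the invariance of $\Gamma$, we may take $A$ diagonal, with entries $a_j\ge0$. Let $h(w')=2\eta$. We show that $\sigma_1>\omega^{-1+2\gamma}$ is incompatible with (\ref{law}) holding on both characteristics at $t=1$.

Write $T(y)=(K^\dagger K+y^2)^{-1}$. The assumption on $\sigma_1$ gives the matrix inequality
\begin{equation}\label{flat}
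T(2\eta)\ge(1-3\omega^{-2\gamma})\,T(\eta).
\end{equation}
By (\ref{law}), $\Tr T(\eta)=w/\eta-1+O(w^\eps/\eta^2)$, and likewise for $w'$ and $2\eta$. Taking the trace in (\ref{flat}), we get $0\le2w-w'\lesssim w^\eps/\eta$. In particular $w'/w\to2$, and
\begin{equation}\label{du}
u(w)-u(w')=\frac{\eta(2w-w')}{ww'}\lesssim w^{\eps-2}.
\end{equation}
If some $a_j\le w$, then $p_j\ge1/(2w)$, and (\ref{law}) gives
\[
\frac{T_{jj}(2\eta)}{T_{jj}(\eta)}=(1+o(1))\,\frac{a_j^2+w^2}{a_j^2+w'^2}\le\frac25+o(1),
\]
which contradicts (\ref{flat}). If all $a_j>w$, a term by term comparison gives
\[
u(w)-u(w')\gtrsim u(0)-u(w)\ge1-u(w)=\eta/w .
\]
Then (\ref{du}) forces $w\eta\lesssim w^\eps$, which contradicts the regularity of $w$. This proves (\ref{A3}).

\begin{thebibliography}{99}
\bibitem{BNW1} J.-P. Blaizot, M. A. Nowak and P. Warcho\l, Universal shocks in the Wishart random-matrix ensemble, Phys. Rev. E {\bf 87}, 052134 (2013).
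\bibitem{BNW2} J.-P. Blaizot, M. A. Nowak and P. Warcho\l, Universal shocks in the Wishart random-matrix ensemble. II. Nontrivial initial conditions, Phys. Rev. E {\bf 89}, 042130 (2014).
\bibitem{TV} T. Tao and V. Vu, Random matrices: the distribution of the smallest singular values, Geom. Funct. Anal. {\bf 20}, 260 (2010).
\bibitem{CL} Z. Che and P. Lopatto, Universality of the least singular value for the sum of random matrices, arXiv:1908.04060.
\bibitem{WANG} H. Wang, Optimal smoothed analysis and quantitative universality for the smallest singular value of random matrices, arXiv:2211.03975.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Edge universality for non-Hermitian random matrices, Probab. Theory Relat. Fields {\bf 179}, 1 (2021).
\bibitem{CCEJ} A. Campbell, G. Cipolloni, L. Erd\H{o}s and H. C. Ji, On the spectral edge of non-Hermitian random matrices, arXiv:2404.17512.
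\bibitem{CEJ} G. Cipolloni, L. Erd\H{o}s and H. C. Ji, Non-Hermitian spectral universality at critical points, arXiv:2409.17030.
\bibitem{HHB} C. Hu, J. Hu and Z. Bai, Local laws and edge universality for noncentral sample covariance matrices, arXiv:2608.27307.
\bibitem{KMW} A. B. J. Kuijlaars, A. Mart\'inez-Finkelshtein and F. Wielonsky, Non-intersecting squared Bessel paths: critical time and double scaling limit, Commun. Math. Phys. {\bf 308}, 227 (2011).
\bibitem{FL} P. J. Forrester and D.-Z. Liu, Singular values for products of complex Ginibre matrices with a source: hard edge limit and phase transition, Commun. Math. Phys. {\bf 344}, 333 (2016).
\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. {\bf 28}, 446 (2006).
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Commun. Pure Appl. Math. {\bf 74}, 2114 (2021).
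\bibitem{HSW} X. Hu, Z. Song and X. Wu, Least singular values of Gaussian matrices with deterministic shifts, arXiv:2610.27008.
\bibitem{TVsmooth} T. Tao and V. Vu, Smooth analysis of the condition number and the least singular value, Math. Comp. {\bf 79}, 2333 (2010).
\bibitem{CHAT} S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. {\bf 34}, 2061 (2006).
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. Math. {\bf 171}, 295 (2010).
\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, Probab. Theory Relat. Fields {\bf 175}, 209 (2019).
\bibitem{SW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. {\bf 24}, no. 75 (2019).
\bibitem{KKP} A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, Asymptotic properties of large random matrices with independent entries, J. Math. Phys. {\bf 37}, 5033 (1996).
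\bibitem{GT} P. Groeneboom and D. R. Truax, A monotonicity property of the power function of multivariate tests, Indag. Math. {\bf 11}, 209 (2000).
\bibitem{SN} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. {\bf 193}, 291 (2002).
\bibitem{BOUR} P. Bourgade, Extreme gaps between eigenvalues of Wigner matrices, J. Eur. Math. Soc. {\bf 24}, 2823 (2022).
\bibitem{GM} P. Graczyk and J. Ma\l ecki, Multidimensional Yamada--Watanabe theorem and its applications to particle systems, J. Math. Phys. {\bf 54}, 021503 (2013).
\end{thebibliography}

\end{document}
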